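\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{The roots of random orthogonal polynomials\\ of arbitrary degree on a compact interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A uniformly distributed point in the space of the first $2n-1$ moments of probability measures on $[0,1]$ determines monic orthogonal polynomials of degrees $m\le n$. Birke and Dette studied their roots for $m=n$ and for fixed $m$. We find the joint density of the roots for every $m<n$. For every sequence of degrees $m\to\infty$ we determine the first order asymptotics of the Kolmogorov distance to the arcsine law. This distance has Gumbel fluctuations if $\log\frac{n+1}{n-m+1}=o(\log m/(\log\log m)^2)$. Finally, the normal approximation known for fixed $m$ holds in total variation if and only if $m=o(\sqrt n)$, and we compute the limiting error at this threshold.
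\end{abstract}

\section{Introduction}

Let $\mathcal M_k$ be the set of all vectors $(c_1,\dots,c_k)^T$ of the form
\begin{equation}\label{mom}
c_j=\int_0^1x^j\,\eta(dx),\qquad j=1,\dots,k,
\end{equation}
where $\eta$ is a probability measure on $[0,1]$. Chang, Kemperman and Studden (1993) explored this convex body by choosing a point in it uniformly at random. For large $k$ the first coordinates of the point have Gaussian fluctuations around the moments of the arcsine law. Later work covers unbounded intervals, Hankel determinants and non-uniform distributions [see Dette and Nagel (2012), Dette and Tomecki (2017) and Dette, Tomecki and Venker (2018)].

A uniformly distributed point of $\mathcal M_{2n-1}$ determines monic orthogonal polynomials $P_{m,n}$ of degrees $m=0,\dots,n$. Birke and Dette (2009) proved three results on their roots. The roots of $P_{n,n}$ form a Jacobi ensemble with $\beta=4$, their empirical distribution converges almost surely to the arcsine law, and for fixed $m$ the roots of $P_{m,n}$ are asymptotically normal. Much more is now known about $\beta$-ensembles. Killip (2008) proved a central limit theorem for the counting function of the Jacobi ensemble. The leading order of the largest error of the counting function was found by Claeys, Fahs, Lambert and Webb (2021) for unitary ensembles with soft edges, by Bourgade, Lopatto and Zeitouni (2025) in the bulk for general $\beta$, and by Dai and Lu (2025) for the Jacobi ensemble with $\beta=2$. For the circular ensemble, finer results are due to Chhaibi, Madaule and Najnudel (2018) and Paquette and Zeitouni (2025).

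These results do not apply to $P_{m,n}$ when $m<n$. If $m/n$ has a limit in $(0,1)$, the model resembles the critical random Schr\"odinger operator, whose local statistics were found by Kritchevski, Valk\'o and Vir\'ag (2012). We know of no earlier study of the roots of $P_{m,n}$ for growing degrees $m<n$.

The aim of this paper is to treat all degrees. Section 2 describes the roots by a phase recursion and gives estimates for it. Section 3 contains the results. Theorem \ref{thm1} expresses the joint density of the roots, for every $m<n$, as a single integral of a product of Bessel functions. Theorem \ref{thm2} concerns the Kolmogorov distance $D_{m,n}$ between their empirical distribution and the arcsine law. Whenever $m\to\infty$ and $m\le n$,
\begin{equation}\label{intro}
mD_{m,n}=\frac12+\frac{1+o_P(1)}{\pi\sqrt2}\Big(\log m\,\log\frac{n+1}{n-m+1}\Big)^{1/2}.
\end{equation}
We also obtain a Gumbel limit under a condition that allows all degrees $m\to\infty$ with $n-m\ge ne^{-\sqrt{\log n}}$, but excludes $m=n$. Theorem \ref{thm3} shows that the total variation distance between the standardized roots and a standard normal vector is $2\Phi(m/\sqrt{96n})-1+o(1)$, uniformly in $m\le n$. Here $\Phi$ is the standard normal distribution function, and the standardization is the one appropriate for fixed $m$.

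\section{Canonical moments and a random phase recursion}

Throughout, $c$ and $C$ are positive constants that do not depend on $m$ or $n$. We write $\bar\Phi=1-\Phi$, and $\|\omega\|$ is the distance from $\omega$ to $2\pi\mathbb Z$.

Given $c_1,\dots,c_{k-1}$, let $c_k^-$ and $c_k^+$ be the extreme values of the $k$th moment. The canonical moments $p_k=(c_k-c_k^-)/(c_k^+-c_k^-)$ map the interior of the moment space bijectively onto an open unit cube, and
\begin{equation}\label{range}
c_{k+1}^+-c_{k+1}^-=\prod_{j=1}^kp_j(1-p_j)
\end{equation}
[see Dette and Studden (1997)]. Thus $(p_1,\dots,p_l)\mapsto(c_1,\dots,c_l)$ has Jacobian $\prod_k(p_k(1-p_k))^{l-k}$. Under the uniform distribution on $\mathcal M_{2n-1}$, the $p_k$ are therefore independent, and $p_k$ has a Beta distribution with both parameters equal to $N_k=2n-k$. Put
\[
\alpha_k=2p_k-1,\qquad v_k=\E\alpha_k^2=\frac1{2N_k+1},
\]
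and let $\F_k$ be the $\sigma$-field generated by $\alpha_1,\dots,\alpha_k$.

Let $X_1>\dots>X_m$ be the roots of $P_{m,n}$. We write $X_j=\cos^2(\Theta_j/2)$ with $\Theta_j\in(0,\pi)$, and
\[
\theta_j=\frac{(2j-1)\pi}{2m},\qquad U_j=m(\Theta_j-\theta_j),\qquad j^*=\min(j,m+1-j).
\]
The points $x_j^0=\cos^2(\theta_j/2)$ are the roots of the Chebyshev polynomial on $[0,1]$.

Let $\Pi_0=1$ and $\Pi_k(z)=z\Pi_{k-1}(z)-\alpha_k\Pi_{k-1}^*(z)$, where $\Pi_k^*(z)=z^k\Pi_k(1/z)$. The relations of Szeg\H o and Geronimus state that
\[
4^mP_{m,n}(\cos^2(\theta/2))=z^{-m}\{z\Pi_{2m-1}(z)+\Pi^*_{2m-1}(z)\},\qquad z=e^{\ii\theta}
\]
[see Killip and Nenciu (2004) or Simon (2005), Section 13.1]. Following Killip (2008) and Killip and Stoiciu (2009), we use the argument $\psi_k(\theta)$ of the Blaschke product $z\Pi_{k-1}/\Pi_{k-1}^*$. It is strictly increasing in $\theta\in\mathbb R$, satisfies $\psi_k(0)=0$ and $\psi_k(\pi)=k\pi$, and obeys
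\begin{equation}\label{rec}
\psi_1=\theta,\qquad\psi_{k+1}=\psi_k+\theta+2Y_k,\qquad Y_k(\theta)=-\arg(1-\alpha_ke^{\ii\psi_k(\theta)}).
\end{equation}
Let $S_k=Y_1+\dots+Y_k$ and $S=S_{2m-1}$, so that $\psi_k=k\theta+2S_{k-1}$. The roots are determined by $\psi_{2m}(\Theta_j)=(2j-1)\pi$. Monotonicity gives
\begin{gather}
\{\pm U_j>x\}=\{\mp S(\theta_j\pm x/m)>x\},\label{equiv}\\
\sup_{0\le\theta\le\pi}|S(\theta)|\le\max_j|U_j|+\pi.\label{supS}
\end{gather}

The size of the fluctuations is described by
\[
\sigma_k^2=\frac12\sum_{l\le k}v_l,\qquad\sigma=\sigma_{2m-1},\qquad R=\frac{n+1}{n-m+1}\le m+1.
\]
For $m\ge2$, elementary estimates show that
\begin{equation}\label{sigma}
4\sigma^2=\log R+O\Big(\frac1{n-m+1}\Big),\qquad\frac{cm}n\le\sigma^2\le C\log m,\qquad v_{2m-1}\le\frac{C\sigma^2R}m.
\end{equation}
Moreover, $\sigma^2\le Cm/n$ if $m\le n/2$.

We have $|Y_k|\le2|\alpha_k|$ and, uniformly,
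\begin{equation}\label{taylor}
Y_k=\alpha_k\sin\psi_k+\tfrac12\alpha_k^2\sin2\psi_k+\tfrac13\alpha_k^3\sin3\psi_k+O(\alpha_k^4).
\end{equation}
The variable $\alpha_k$ is symmetric and $\E\alpha_k^{2r}\le(2r-1)!!\,v_k^r$. Hence any $\F_k$-measurable variable bounded by $C|\alpha_k|$ is, given $\F_{k-1}$ and after centering, sub-Gaussian with variance parameter $O(v_k)$. Also $\E[Y_k\mid\F_{k-1}]=O(v_k)$. For a set $I$ of indices with $s^2=\sum_{k\in I}v_k$, and for $t\ge0$, it follows that
\begin{equation}\label{crude}
\PP\Big(\Big|\sum_{k\in I}Y_k(\theta)\Big|>Cs^2+ts\Big)\le2e^{-ct^2},\qquad\PP(|U_j|>C\sigma^2+t\sigma)\le4e^{-ct^2}.
\end{equation}

Our first lemma combines the summation by parts in Lemma 2.7 of Killip (2008) with a martingale bound.

\begin{lemma}\label{osc}
Fix $A\ge3$, and let $\mathcal T$ be a deterministic set of at most $2m$ real numbers. Let $\G_A$ be the event that
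\[
\Big|\sum_{l\le k}v_le^{\ii(\psi_l(\vt)\pm\psi_l(\vt'))}\Big|\le\frac{v_k(\log m)^A}{\|\vt\pm\vt'\|}
\]
for all $k<2m$, all $\vt,\vt'\in\mathcal T$ and both signs. Then $\PP(\G_A^c)\le\exp(-c(\log m)^{2A-1})$ for large $m$.
\end{lemma}

\begin{proof}
Put $\omega=\vt\pm\vt'$ and $\phi_l=\psi_l(\vt)\pm\psi_l(\vt')$. By \eqref{rec},
\[
(e^{\ii\omega}-1)e^{\ii\phi_l}=e^{\ii\phi_{l+1}}-e^{\ii\phi_l}-\zeta_l,\qquad\zeta_l=e^{\ii(\phi_l+\omega)}\big(e^{2\ii(Y_l(\vt)\pm Y_l(\vt'))}-1\big).
\]
Multiply by $v_l$ and sum over $l\le k$. As $v_l$ increases, the differences contribute at most $2v_k$. We have $|\zeta_l|\le C|\alpha_l|$ and $\E[\zeta_l\mid\F_{l-1}]=O(v_l)$, so the conditional means contribute $O(v_k\log m)$. The rest is a martingale whose real and imaginary parts are sub-Gaussian with variance parameter $C\sum_{l\le k}v_l^3\le Cv_k^2\log m$. The claim follows from $|e^{\ii\omega}-1|\ge2\|\omega\|/\pi$ and a union bound.
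\end{proof}

We write $\G=\G_3$. The set $\mathcal T$ will always consist of the points at which the phase is evaluated.

\begin{lemma}\label{comp}
Fix $r$. Let $\vt_1,\dots,\vt_r\in\mathbb R$ and $K<2m$. Let $z_{l,i}$ be complex $\F_{l-1}$-measurable variables bounded by a number $Z$, where $Z^2v_K$ is sufficiently small. Put
\[
W_k=\sum_{l\le k}\sum_{i=1}^rz_{l,i}Y_l(\vt_i),\qquad\Lambda_k=\sum_{l\le k}\log\E[e^{W_l-W_{l-1}}\mid\F_{l-1}].
\]
Then $e^{W_k-\Lambda_k}$, $k\le K$, is a martingale with mean one, and
\begin{align*}
\Lambda_k={}&\frac14\sum_{l\le k}v_l\sum_{i,j}z_{l,i}z_{l,j}\big\{\cos(\psi_l(\vt_i)-\psi_l(\vt_j))-\cos(\psi_l(\vt_i)+\psi_l(\vt_j))\big\}\\
&+\frac12\sum_{l\le k}v_l\sum_iz_{l,i}\sin2\psi_l(\vt_i)+O\big((Z+Z^4)\sigma^2v_k\big).
\end{align*}
For real coefficients, $\PP(W_k\ge w,\ \Lambda_k\le w')\le e^{w'-w}$.
\end{lemma}

\begin{proof}
By \eqref{taylor} and symmetry, the first three conditional moments of $\zeta=W_l-W_{l-1}$ are
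\[
\frac{v_l}2\sum_iz_{l,i}\sin2\psi_l(\vt_i)+O(Zv_l^2),\qquad v_l\Big(\sum_iz_{l,i}\sin\psi_l(\vt_i)\Big)^2+O(Z^2v_l^2),\qquad O(Z^3v_l^2).
\]
Also $\E[|\zeta|^4e^{|\zeta|}\mid\F_{l-1}]=O(Z^4v_l^2)$. Thus $\E[e^\zeta\mid\F_{l-1}]$ is close to $1$. Expand its logarithm and use $\sum_{l\le k}v_l^2\le2\sigma^2v_k$. The martingale property holds by construction, and the last assertion is Markov's inequality.
\end{proof}

We call $\Lambda$ the compensator of $W$. The next lemma gives the joint tails of $S$ at separated points.

\begin{lemma}\label{tails}
For fixed integers $r,d\ge1$ there is $B\ge20$ with the following property. Suppose that $\|2\vt_i\|$ and $\|\vt_i\pm\vt_j\|$, $i\ne j$, are all at least $R(\log m)^B/m$. Then, as $m\to\infty$,
\[
\PP\big(s_iS(\vt_i)>\sigma y,\ i=1,\dots,r\big)=\bar\Phi(y)^r\{1+O((\log m)^{-d})\},
\]
uniformly in these points, in the signs $s_i=\pm1$ and in $1/2\le y\le2\sqrt{\log m}$.
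\end{lemma}

\begin{proof}
Let $b=d+r(d+2)$, $T=(\log m)^b$ and $B=5b$. The hypothesis implies $R/m\le\pi T^{-5}$. Put $\zeta_i=s_iS(\vt_i)/\sigma$ and $W=\sum_iw_i\zeta_i$, where $w_i=y+\ii t_i$ and $|t_i|\le T$. By \eqref{sigma}, Lemma \ref{comp} applies with $Z=2T/\sigma$. It gives $|\Lambda|\le CT^2$ everywhere and $\Lambda=\frac12\sum w_i^2+O(1/T)$ on $\G_{b+2}$. Applied to $2\operatorname{Re}W$, it gives $\E e^{2\operatorname{Re}W}\le e^{CT^2}$. Hence
\[
\E e^W-e^{\sum w_i^2/2}=\E\big[e^W(1-e^{\sum w_i^2/2-\Lambda})\big]=O(1/T)\,\E e^{\operatorname{Re}W}+O\big(e^{CT^2}\PP(\G_{b+2}^c)^{1/2}\big).
\]
The last term is $O(1/T)$ by Lemma \ref{osc}. The case $t=0$ shows $\E e^{\operatorname{Re}W}\le2e^{ry^2/2}$, and so
\begin{equation}\label{laplace}
\E e^W=e^{\sum w_i^2/2}+O(T^{-1}e^{ry^2/2}).
\end{equation}

Let $\delta=(\log m)^{-d-1}$. Bound the indicator of $(0,\infty)$ from below and from above by smooth functions that increase from $0$ to $1$ on $[0,\delta]$ and on $[-\delta,0]$, respectively, with $k$th derivative $O(\delta^{-k})$. Let $\chi$ be either of them and $g(s)=e^{-ys}\chi(s)$. Since $\int(|g|+|g''|)\le C/\delta$, we have $|\hat g(t)|\le C\delta^{-1}(1+t^2)^{-1}$. By Fourier inversion,
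\[
\E\prod_i\chi(\zeta_i-y)=(2\pi)^{-r}\int_{\mathbb R^r}e^{-y\sum w_i}\,\E e^W\prod_i\hat g(t_i)\,dt.
\]
Compare this with the same formula for independent standard normal $\zeta_i$. On $[-T,T]^r$ use \eqref{laplace}, and elsewhere bound both Laplace transforms by $2e^{ry^2/2}$. The difference is $O(\delta^{-r}T^{-1}e^{-ry^2/2})$, while the Gaussian value is $\bar\Phi(y)^r(1+O(\delta y))$. The lemma follows because $e^{-y^2/2}\le Cy\bar\Phi(y)$.
\end{proof}

\section{Exact and asymptotic distribution of the roots}

For $m=n$ the density of the roots is proportional to $\prod_{i<j}(x_i-x_j)^4$ [see Birke and Dette (2009), Theorem 3.1]. For all other degrees it involves the modified Bessel function $K_2$. A similar product, with $K_0$, arises for the Toda lattice in scattering coordinates [see Spohn (2024)].

\begin{theorem}\label{thm1}
For $1\le m<n$, the roots of $P_{m,n}$ have on $\{1>x_1>\dots>x_m>0\}$ the density
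\[
f(x)=C_{m,n}\prod_{i=1}^m\frac1{x_i(1-x_i)}\int_0^\infty s^{4n-2m-1}\prod_{i=1}^mK_2(2sA_i)\,ds,
\]
where
\[
A_i=\frac1{\sqrt{x_i(1-x_i)}\prod_{j\ne i}|x_i-x_j|},\qquad C_{m,n}=\frac{2^{m+1}}{\Gamma(2n)\Gamma(2n-2m)}\prod_{k=1}^{2m-1}\frac{\Gamma(4n-2k)}{\Gamma(2n-k)^2}.
\]
\end{theorem}

\begin{proof}
Let $d=2n-2m$, and let $C_0$ be the product over $k$ in $C_{m,n}$. By \eqref{range} and the Jacobian stated after it, $(c_1,\dots,c_{2m-1})$ has density $C_0(c_{2m}^+-c_{2m}^-)^d$.

We use the two principal representations of this point [see Dette and Studden (1997)]. The lower one, $\eta^-=\sum w_i\delta_{x_i}$, attains $c_{2m}^-$ and is supported on the roots of $P=P_{m,n}$. The upper one, $\eta^+$, attains $c_{2m}^+$ and is supported on $0$, $1$ and $m-1$ interior points. For every monic polynomial $Q$ of degree $m-1$,
\[
0\le\int x(1-x)Q^2\,d\eta^+=\sum_iw_ix_i(1-x_i)Q(x_i)^2-(c_{2m}^+-c_{2m}^-),
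\]
with equality if $Q$ vanishes at the interior support points of $\eta^+$. By Lagrange interpolation, the only constraint on the values $Q(x_i)$ is
\begin{equation}\label{lagr}
\sum_iQ(x_i)/P'(x_i)=1.
\end{equation}
Minimizing by the Cauchy--Schwarz inequality gives $c_{2m}^+-c_{2m}^-=(\sum_iA_i^2/w_i)^{-1}$.

The map from $(x,w_1,\dots,w_{m-1})$ to the moments is a bijection onto the interior of $\mathcal M_{2m-1}$. Its Jacobian is a confluent Vandermonde determinant, of modulus $\Delta^4\prod w_i$, where $\Delta=\prod_{i<j}(x_i-x_j)$. Therefore
\[
f(x)=C_0\Delta^4\int_{\sum w_i=1}\Big(\sum_iA_i^2/w_i\Big)^{-d}\prod_iw_i\;dw_1\cdots dw_{m-1}.
\]
The integrand is homogeneous of degree $m+d$. We may thus integrate it over $(0,\infty)^m$ against $e^{-\sum w_i}$ and divide by $\Gamma(2m+d)=\Gamma(2n)$. Now apply
\[
b^{-d}=\frac2{\Gamma(d)}\int_0^\infty s^{2d-1}e^{-bs^2}ds,\qquad\int_0^\infty we^{-w-s^2A^2/w}\,dw=2s^2A^2K_2(2sA).
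\]
The result follows since $\Delta^4\prod A_i^2=\prod(x_i(1-x_i))^{-1}$.
\end{proof}

We turn to the Kolmogorov distance
\[
D_{m,n}=\sup_{0\le x\le1}\Big|\frac1m\sum_{j=1}^mI\{X_j\le x\}-\frac1\pi\int_0^x\frac{dt}{\sqrt{t(1-t)}}\Big|.
\]
Theorem 3.2 of Birke and Dette (2009) amounts to $D_{n,n}\to0$ almost surely. The next result says that
\[
V_{m,n}=\frac{\pi(2mD_{m,n}-1)}{\sqrt{\log R}}
\]
behaves like the largest modulus of $m$ independent standard normal variables. This holds to first order for all degrees $m\to\infty$, and for the fluctuations under condition \eqref{cond}.

\begin{theorem}\label{thm2}
{\rm(a)} Almost surely, $\max_{m\le n}mD_{m,n}=O(\log n)$.

{\rm(b)} If $m=m(n)\le n$ and $m\to\infty$, then $V_{m,n}/\sqrt{2\log m}\to1$ in probability.

{\rm(c)} If, in addition,
\begin{equation}\label{cond}
\log\frac{n+1}{n-m+1}=o\Big(\frac{\log m}{(\log\log m)^2}\Big),
\end{equation}
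then for every $t\in\mathbb R$
\[
\PP\big(V_{m,n}^2\le2\log m-\log\log m-\log\pi+2t\big)\to\exp(-e^{-t}).
\]
\end{theorem}

\begin{proof}
The arcsine law is the uniform distribution in the variable $\theta$, so
\[
mD_{m,n}=\frac12+\frac1\pi\max_j|U_j|.
\]
Part (a) follows from \eqref{crude} with $t=C\sqrt{\log n}$ and the Borel--Cantelli lemma. Since $(n-m+1)\log R\ge\max(\log m,m/R)$, \eqref{sigma} gives
\[
4\sigma^2/\log R=1+O(\min(1/\log m,R/m)).
\]
We may therefore replace $V_{m,n}$ by $\max_j|U_j|/\sigma$ in (b) and (c). Passing to subsequences, we assume $\log R/\log m\to\rho\in[0,1]$. Let $J$ be the set of integers in $[m/4,m/2]$.

\medskip\noindent\emph{Step 1: part {\rm(b)} for $\rho=0$.}
Let $y=(1\pm\delta)\sqrt{2\log m}$ with $0<\delta<1/4$. Since $\sigma=o(y)$, \eqref{crude} gives $\PP(|U_j|>\sigma y)\le Cm^{-2\gamma_0}$ for some $\gamma_0\in(0,1)$. Thus the indices with $j^*<m^{\gamma_0}$ can be ignored. For the others, \eqref{equiv} and Lemma \ref{tails} give $\PP(|U_j|>\sigma y)\sim2\bar\Phi(y)$. A union bound proves the upper estimate.

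For the lower estimate choose $m^{1-o(1)}$ indices in $J$ at mutual distances at least $R(\log m)^B$, and count those with $U_j>\sigma y$. By Lemma \ref{tails} with $r=1,2$, the mean of this count tends to infinity and its second moment is asymptotic to the squared mean. Hence the count is positive with probability tending to one.

\medskip\noindent\emph{Step 2: the upper bound in {\rm(b)} for $\rho>0$.}
Now $m\sim n$ and $\sigma^2\sim(\rho/4)\log n$. Let $\delta>0$ and $x=(\sqrt{\rho/2}+3\delta)\log n$. By \eqref{equiv} it suffices to show that, with probability tending to one, $|S(\vt)|\le x$ at all points $\vt=\theta_j\pm x/m$. Shifting $\vt$ by $\pi$ has the same effect on $S$ as replacing each $\alpha_k$ by $(-1)^k\alpha_k$, and $S(0)=0$. So it is enough to treat any $2m$ deterministic points with $0<\omega:=|\vt|\le\pi/2$. Put $\ell=\exp((\log n)^{2/3})$ and split $S(\vt)$ into three parts.

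The first part consists of the steps with $N_k\ge\ell/\omega$. Multiply it by $z=\pm\sqrt{8/\rho}$. On $\G$ the compensator is at most $z^2\sigma^2/2+o(1)=(1+o(1))\log n$. So the probability that $\G$ holds and this part exceeds $(\sqrt{\rho/2}+\delta)\log n$ in modulus is at most $n^{-1-|z|\delta+o(1)}$.

The second part consists of the steps with $1/(\ell\omega)\le N_k<\ell/\omega$. Here $\sum v_k\le C\log\ell$. By \eqref{crude}, this part exceeds $\delta\log n$ in modulus with probability at most $2\exp(-c(\log n)^{4/3})$. Both bounds, summed over the points, tend to zero.

The remaining steps are treated for all points at once. Let $g_t$ be the increasing homeomorphism of $\mathbb R$ that fixes $\pi\mathbb Z$ and satisfies $\tan(g_t(\psi)/2)=e^t\tan(\psi/2)$. These maps form a group, $g_t$ has Lipschitz constant $e^{|t|}$, and $|g_t(\psi)-\psi|<\pi$. The recursion \eqref{rec} reads
\[
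\psi_{k+1}=g_{t_k}(\psi_k)+\vt,\qquad t_k=\log\frac{p_k}{1-p_k}.
\]
The $t_k$ are independent and centered, with variance $2(\log\Gamma)''(N_k)=O(v_k)$. By Kolmogorov's inequality, $\max_l|t_l+\dots+t_{2m-1}|\le\log\ell$ with probability tending to one. On this event, if $k<2m$ and $N_k<1/(\ell\omega)$, telescoping gives
\[
|\psi_{2m}-g_{t_k+\dots+t_{2m-1}}(\psi_k)|\le(2m-k)\ell\omega\le1.
\]
Thus the third part is at most $3$ in modulus.

\medskip\noindent\emph{Step 3: the lower bound in {\rm(b)} for $\rho>0$.}
We use a truncated second moment argument in the form given by Berestycki (2017). Fix $0<\rho'<\rho$ and $z>0$ with $q:=z^2/8<1/\rho'$. Then fix $\gamma>0$ with $\max(\rho',q\rho')+\gamma<1$. For $0\le s\le\rho'$ let $k(s)$ be the last index with $N_k\ge n^{1-s}$, and put $K=k(\rho')$. For large $n$ we have $K<2m$, and $\sigma^2_{k(s)}=(s/4)\log n+O(1)$.

For $j\in J$, let $M_{j,k}=M_{j,k}(z)$ be the martingale of Lemma \ref{comp} for $W_k=zS_k(\theta_j)$. On $\G$,
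\begin{equation}\label{logM}
\log M_{j,k}=zS_k(\theta_j)-z^2\sigma_k^2/2+o(1),\qquad k\le K,
\end{equation}
locally uniformly in $z$. The compensator is always $O(\log n)$, so every fixed moment of $M_{j,k}$ is at most $n^C$. By the Cauchy--Schwarz inequality, $\G^c$ is therefore negligible in the expectations below. Define
\[
E_j=\G\cap\Big\{\max_{k\le K}|S_k(\theta_j)-z\sigma_k^2|\le(\log n)^{2/3}\Big\},\qquad\bar M=\frac1{|J|}\sum_{j\in J}M_{j,K}I_{E_j}.
\]

Let $w=(\log n)^{-1/2}$. Under the probability measure $M_{j,K}\,d\PP$, the ratios $M_{j,k}(z\pm w)/M_{j,k}(z)$ are positive martingales with mean one. On $\G$ their logarithms are $\pm w(S_k(\theta_j)-z\sigma_k^2)+O(1)$. By the maximal inequality, $E_j$ has probability $1-o(1)$ under this measure. Hence $\E\bar M\to1$.

Suppose $|i-j|\ge n^{s+\gamma}$ and $k=k(s)$. On $\G$, the compensator of $zS_k(\theta_i)+zS_k(\theta_j)$ is the sum of the two separate compensators up to $o(1)$. Thus
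\begin{equation}\label{pair}
\E M_{i,k(s)}M_{j,k(s)}\le1+o(1).
\end{equation}
The pairs with $|i-j|\ge n^{\rho'+\gamma}$ therefore contribute at most $1+o(1)$ to $\E\bar M^2$.

If $|i-j|=n^{s+\gamma}$ with $0\le s<\rho'$, then \eqref{logM} gives $M_{j,K}\le n^{q(\rho'-s)+o(1)}M_{j,k(s)}$ on $E_j$. By the martingale property of $M_{i,k}$ and \eqref{pair},
\[
\E M_{i,K}M_{j,K}I_{E_j}\le n^{q(\rho'-s)+o(1)}.
\]
For $|i-j|<n^\gamma$ this holds with $s=0$, because $M_{j,K}\le n^{q\rho'+o(1)}$ on $E_j$. Summing over dyadic ranges of $|i-j|$, all these pairs contribute at most
\[
\max_{0\le s\le\rho'}n^{s+\gamma-1+q(\rho'-s)+o(1)}=o(1).
\]
It follows that $\PP(\bar M>0)\ge(\E\bar M)^2/\E\bar M^2\to1$.

If $\bar M>0$, then $\max_{j\in J}S_K(\theta_j)\ge(z\rho'/4-o(1))\log n$. By \eqref{crude}, with probability tending to one,
\[
\max_{j\in J}|S(\theta_j)-S_K(\theta_j)|\le C\sqrt{\rho-\rho'}\,\log n,
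\]
where $C$ is absolute. Letting $z\uparrow\sqrt{8/\rho'}$ and $\rho'\uparrow\rho$, and using \eqref{supS}, we obtain $\max_j|U_j|\ge(\sqrt{\rho/2}-o_P(1))\log n$. This proves (b).

\medskip\noindent\emph{Step 4: reduction of {\rm(c)} to a cluster estimate.}
Put
\[
y=(2\log m-\log\log m-\log\pi+2t)^{1/2},\qquad x=\sigma y,\qquad a=y/\sigma.
\]
Then $2m\bar\Phi(y)\to e^{-t}$, and \eqref{cond} says that $a/\log\log m\to\infty$. As in Step 1, we discard the indices with $j^*<m^{\gamma_0}$. We show that the $r$th factorial moment of the number of remaining indices with $|U_j|>x$ tends to $e^{-rt}$, for every $r$. This gives a Poisson limit, and hence (c).

By \eqref{equiv}, $\{|U_j|>x\}$ is the disjoint union over $s=\pm1$ of the events $\{sS(\theta_j-sx/m)>x\}$. So the factorial moment is a sum over $r$-tuples of distinct indices with signs. Take $B$ from Lemma \ref{tails} with $d=1$, and put $L_0=R(\log m)^B=m^{o(1)}$. Since $x=O(\log m)$, the lemma applies to tuples whose mutual distances are at least $L_0$. They contribute $(1+o(1))(2m\bar\Phi(y))^r\to e^{-rt}$.

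Divide any other tuple into clusters by joining indices at distance less than $L_0$. Let $q$ be the number of clusters and $L\in[1,rL_0]$ their largest diameter. There are at most $Cm^qL^r$ tuples with given $q$ and $L$. We claim that the event $E$ belonging to such a tuple satisfies, for large $m$,
\begin{equation}\label{cluster}
\PP(E\cap\G)\le Ce^{-qy^2/2}(L\log m)^{-r-2}.
\end{equation}
As $me^{-y^2/2}\le Cy$ and $m^r\PP(\G^c)\to0$, the claim implies that these tuples contribute $o(1)$.

\medskip\noindent\emph{Step 5: proof of \eqref{cluster}.}
Let $\vt,\vt'$ and $s,s'$ be the evaluation points and signs at the two ends of a cluster of diameter $L$. From each other cluster choose one point $\vt_i$, with sign $s_i$. On $E$,
\[
W:=\frac a2\{sS(\vt)+s'S(\vt')\}+a\sum_{i=2}^qs_iS(\vt_i)>qy^2.
\]
Put $\omega=\vt'-\vt$, $\Delta_k=S_k(\vt')-S_k(\vt)$ and $\phi_k=\psi_k(\vt')-\psi_k(\vt)=k\omega+2\Delta_{k-1}$.

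More generally, let the coefficients of $Y_k(\vt)$ and $Y_k(\vt')$ in $W$ be predictable real variables $z_k,z_k'$ that are bounded by $a$ and change their values at most once. By Lemma \ref{comp} and \eqref{sigma}, the compensator on $\G$ is
\begin{equation}\label{Lam}
\frac{(q-1)y^2}2+\frac14\sum_{k<2m}v_k(z_k^2+z_k'^2+2z_kz_k'\cos\phi_k)+o(1).
\end{equation}
Indeed, the other oscillating sums contribute $O(y^2(\log m)^{3-B})$, and the remainder is $O(y^4R/m)$. For $W$ itself, \eqref{Lam} equals $qy^2/2-a^2Q/8+o(1)$, where
\[
Q=\sum_{k<2m}v_k(1-ss'\cos\phi_k)
\]
is a sum of nonnegative terms. Consequently, for every number $Q_0$,
\begin{equation}\label{gain}
\PP(E\cap\G\cap\{Q\ge Q_0\})\le Ce^{-qy^2/2-a^2Q_0/8}.
\end{equation}

Suppose first that $L>(\log m)^7$, so that $\|\omega\|\ge L/m$. Let $k$ be the last index below $2m$ with $v_k\le\sqrt L/n$. Then $k\ge m$, and $\sum_{l\le k}v_l$ is bounded below both by $m/(4n)$ and by $c\min(\sigma^2,\log L)$. On $\G$,
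\[
\Big|\sum_{l\le k}v_l\cos\phi_l\Big|\le\frac mn\,\frac{(\log m)^3}{\sqrt L}=o(m/n).
\]
Hence $a^2Q\ge c\min(y^2,a^2\log L)$ on $\G$. This eventually exceeds any fixed multiple of $\log L$, because $a\to\infty$ and $L\le rL_0=m^{o(1)}$. So \eqref{gain} gives \eqref{cluster}.

Now suppose that $L\le(\log m)^7$. Put $K=m$ if $s=s'$, and $K=\min(m,\lfloor n/(16a)\rfloor)$ otherwise. Note that $n/a\to\infty$ by \eqref{sigma}. Let $\tau$ be the first $k\le K$ with $|\Delta_k|\ge1/8$, or $\tau=K$ if there is none. Consider the two variables $W\pm a\Delta_\tau/2$.

If $s=s'$, their coefficients satisfy $|z_k|+|z_k'|=a$ for all $k$. If $s\ne s'$, this holds for $k>K$, while $|z_k|+|z_k'|\le2a$ for $k\le K$, and
\[
a^2\sum_{k\le K}v_k\le\frac{a^2K}{2n}\le\frac a{32}.
\]
In both cases \eqref{Lam} is at most $qy^2/2+a/32+o(1)$. On $E\cap\{|\Delta_\tau|\ge1/8\}$, one of the two variables exceeds $qy^2+a/16$. Thus
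\begin{equation}\label{exit}
\PP(E\cap\G\cap\{|\Delta_\tau|\ge1/8\})\le Ce^{-qy^2/2-a/32}.
\end{equation}

If instead $|\Delta_\tau|<1/8$, then $|\phi_k-k\omega|\le1/4$ for all $k\le K$. Since $\omega=o(1)$,
\[
\frac1K\sum_{k\le K}\cos k\omega=\frac{\sin K\omega}{K\omega}+o(1).
\]
The fraction on the right vanishes if $s=s'$, because then $K|\omega|=\pi L$. It is always at least $-0.22$, and it is read as $1$ if $\omega=0$. Using $v_k\ge1/(4n)$, we obtain $Q\ge K/(8n)$ in both cases. Moreover, $m/n\ge c\min(\sigma^2,1)$ implies $a^2K/n\ge c\min(y^2,a)$. By \eqref{gain} and \eqref{exit},
\[
\PP(E\cap\G)\le Ce^{-qy^2/2-c\min(y^2,a)}.
\]
This proves \eqref{cluster}, since $a/\log\log m\to\infty$.
\end{proof}

Part (b) is equivalent to \eqref{intro}. For $m=n$ it gives $nD_{n,n}/\log n\to1/(\pi\sqrt2)$ in probability, the counterpart for $\beta=4$ of the result of Dai and Lu (2025). For $m\to\infty$, it also shows that $D_{m,n}$ is asymptotic in probability to its smallest possible value $1/(2m)$ exactly when $m\log m=o(n)$. We do not claim that condition \eqref{cond} is optimal.

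The last result determines how far the normal approximation for fixed degree extends. Define $\xi_{m,n}=(\xi_1,\dots,\xi_m)^T$ by
\[
\xi_j=2\sqrt{mn}\;\frac{X_j-x_j^0}{\sqrt{x_j^0(1-x_j^0)}},
\]
and let $d_{TV}$ be the total variation distance, normalized to lie in $[0,1]$.

\begin{theorem}\label{thm3}
As $n\to\infty$,
\[
\max_{1\le m\le n}\Big|d_{TV}\big(\xi_{m,n},\mathcal N(0,I_m)\big)-\Big\{2\Phi\Big(\frac m{\sqrt{96n}}\Big)-1\Big\}\Big|\to0.
\]
In particular, the distance tends to $0$ if and only if $m=o(\sqrt n)$, and to $1$ if and only if $m/\sqrt n\to\infty$.
\end{theorem}

For fixed $m$ this contains the asymptotic normality in Theorem 3.3 of Birke and Dette (2009). It shows that the limiting covariance matrix of $(4\sqrt n(X_j-x_j^0))_j$ is diagonal, with entries $4x_j^0(1-x_j^0)/m$. The formula for this matrix in the arXiv version of their paper appears to be misprinted: for $m=1$ it gives $1/2$ instead of $1$.

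\begin{proof}
Put $\eps=\sqrt{m/(4n)}$, $\lambda=\log n$ and $G=(U_1,\dots,U_m)/\eps$. It suffices to argue along subsequences. In Steps 1--3 we assume $\eps\le\lambda^{-6}$. Let $\QQ$ be the standard normal law on $\mathbb R^m$, with density $\varphi$, and let $\mathcal C=[-\lambda,\lambda]^m$. Then $\QQ(\mathcal C)\to1$.

\medskip\noindent\emph{Step 1: passage to the angles.}
We have $-\xi_j=\Xi_j(G_j)$, where $\Xi_j(0)=0$ and
\[
\Xi_j'(g)=\frac{\sin(\theta_j+\eps g/m)}{\sin\theta_j}=1+O(\eps|g|/j^*).
\]
The map $\Xi=(\Xi_j)$ is injective on the box where all angles lie in $(0,\pi)$. The pullback of $\QQ$ to this box has mass at most one. Its density on $\mathcal C$ is $\varphi(\Xi(g))\prod\Xi_j'(g_j)=\varphi(g)e^{O(\eps\lambda^4)}$, so it differs from $\varphi$ by $o(1)$ in $L^1$. Hence the distance in the theorem is
\[
\E_\QQ(1-\mathcal L)_++o(1),
\]
where $\mathcal L$ is the density of $G$ with respect to $\QQ$.

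\medskip\noindent\emph{Step 2: expansion of $\mathcal L$.}
Write $\Theta_i=\theta_i+u_i/m$, and regard $a_i=m2^{1-2m}A_i$ as a function of $u$. The monic Chebyshev polynomial is $2^{1-2m}\cos m\theta$, so $a_i(0)=1$. Applying \eqref{lagr} to $Q=2^{2-2m}\sin(m\theta)/\sin\theta$ gives the identity $\sum_ia_i\cos u_i=m$. The average $\bar a$ of the $a_i$ therefore satisfies
\begin{equation}\label{energy}
m(\bar a-1)=\sum_ia_i(1-\cos u_i).
\end{equation}

Write $K_2(z)=z^{-1/2}e^{-z}\kappa(z)$. The classical representation
\[
\kappa(z)=c\int_0^\infty e^{-t}t^{3/2}\Big(1+\frac t{2z}\Big)^{3/2}dt
\]
shows that $0\le-z\kappa'(z)/\kappa(z)\le\min(3/2,C/z)$. With $\nu=4n-5m/2$, Theorem \ref{thm1} shows that the density $f_U$ of $(U_j)$ is proportional to
\begin{equation}\label{fU}
\bar a^{-\nu}\,\mathcal I\,\prod_i\frac{a_i^{-1/2}}{\sin\Theta_i},\qquad\mathcal I=\int_0^\infty t^{\nu-1}e^{-t}\prod_i\kappa\Big(\frac{ta_i}{m\bar a}\Big)dt.
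\end{equation}
The derivative of this integrand in $t$ has integral zero. Under the probability density proportional to the integrand, the mean of $1/t$ is thus at most $1/(\nu-1-3m/2)=O(1/n)$. Writing $\partial_j=\partial/\partial u_j$, we obtain
\begin{equation}\label{dI}
|\partial_j\log\mathcal I|\le C\eps^2\sum_i|\partial_j\log(a_i/\bar a)|.
\end{equation}

Up to a constant factor, $1/a_i$ equals
\[
\sin\Theta_i\prod_{l\ne i}\Big|\sin\frac{\Theta_i-\Theta_l}2\,\sin\frac{\Theta_i+\Theta_l}2\Big|.
\]
Let $H_{ij}=\partial_j\log a_i(0)$. Using $\sum_{k=1}^{2m-1}\cot(\pi k/(2m))=0$ for the diagonal, we find
\begin{equation}\label{H}
\begin{split}
H_{ij}&=\frac{I\{i\ne j\}}{2m}\cot\frac{\theta_i-\theta_j}2-\frac1{2m}\cot\frac{\theta_i+\theta_j}2\\
&=\frac{I\{i\ne j\}}{\pi(i-j)}+O\Big(\frac1{i+j-1}+\frac1{2m+1-i-j}\Big).
\end{split}
\end{equation}
By \eqref{energy}, $\sum_iH_{ij}=0$. Both denominators in the error term are at least $1+|i-j|$. This and a second differentiation give, for $|u|_\infty\le1$,
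\[
|H_{ij}|\le\frac C{1+|i-j|},\qquad|\partial_j\log a_i-H_{ij}|\le\frac{C|u|_\infty}{(1+|i-j|)^2}.
\]
For $u\in\eps\mathcal C$ it follows that $(Hu)_i=O(\eps\lambda^2)$ and
\[
a_i=1+(Hu)_i+O(\eps^2\lambda^4),\qquad\bar a=1+O(\eps^2\lambda^2),\qquad\sum_i\partial_j\log a_i=O(\eps\lambda).
\]
Define $T(u)=\frac12\sum_{i,j}H_{ij}u_i^2u_j$. Differentiating \eqref{energy} yields
\[
m\,\partial_j\bar a=a_j\sin u_j+\sum_ia_i(1-\cos u_i)\,\partial_j\log a_i=u_j+\partial_jT(u)+O(\eps^3\lambda^5).
\]
Now $\nu/m=\eps^{-2}-5/2$, and \eqref{dI} is $O(\eps^2\lambda)$. Hence \eqref{fU} gives
\[
\partial_j\log f_U=-\eps^{-2}\{u_j+\partial_jT(u)\}+O(1/j^*+\eps\lambda^5).
\]
Substituting $u=\eps g$, we obtain on $\mathcal C$
\begin{equation}\label{grad}
|\nabla(\log\mathcal L+\eps T)(g)|_2\le C(\eps+\eps^2\lambda^5\sqrt m)=o(1+\eps\sqrt m).
\end{equation}
The law $\QQ$ conditioned on a convex set satisfies $\operatorname{Var}h\le\E|\nabla h|_2^2$ [see Brascamp and Lieb (1976)]. So there are constants $b_n$ such that, under $\QQ$,
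\begin{equation}\label{LAN}
\log\mathcal L=b_n-\eps T(g)+o_P(1+\eps\sqrt m).
\end{equation}

\medskip\noindent\emph{Step 3: the limit of the distance.}
Since the column sums of $H$ vanish, $T(g)=\frac12\sum H_{ij}(g_i^2-1)g_j$. The variables $(g_i^2-1)g_j$ are centered and orthogonal under $\QQ$, with variance $2$ for $i\ne j$. Thus $\E_\QQ T^2\le Cm$, and the error term in \eqref{H} contributes a variance $O(\log(m+1))$. In the main term, the pairs with $|i-j|>d$ contribute a variance $O(m/d)$. The other pairs form, up to boundary terms, a partial sum of a stationary $2d$-dependent sequence. By the central limit theorem for such sequences, and then letting $d\to\infty$,
\begin{equation}\label{CLT}
T/\sqrt m\xrightarrow{\ \mathcal D\ }\mathcal N(0,1/6)\qquad\text{if }m\to\infty.
\end{equation}
The variance here is $(2\pi^2)^{-1}\sum_{k\ne0}k^{-2}$.

Suppose that $m/\sqrt n=2\eps\sqrt m\to\infty$. Then \eqref{LAN} and \eqref{CLT} imply $\QQ(|\log\mathcal L|\le K)\to0$ for every $K$, whatever the values of $b_n$. Since also $\QQ(\log\mathcal L>K)\le e^{-K}$, we get $\mathcal L\to0$ in probability. The distance tends to $1$.

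Suppose instead that $m/\sqrt{24n}\to s\in[0,\infty)$. Then $Z_n=\log\mathcal L-b_n$ converges under $\QQ$ to $\mathcal N(0,s^2)$; for $s=0$ this follows from $\E_\QQ T^2\le Cm$. Fatou's lemma and $\E_\QQ\mathcal L=1$ give $\limsup b_n\le-s^2/2$.

For the reverse inequality consider the convex set $\mathcal C_K=\{g\in\mathcal C:\sum g_j^4\le Km\}$. By \eqref{crude} and $\sigma\le C\eps$, both $\PP(G\in\mathcal C_K)$ and $\QQ(\mathcal C_K)$ are at least $1-C/K-o(1)$. The matrices $(I\{i\ne j\}/(i-j))$ and $(1/(i+j-1))$ are bounded on $\ell^p$ for $1<p<\infty$ [see Riesz (1928) and Hardy, Littlewood and P\'olya (1952), Chapter IX]. By \eqref{H}, so are $H$ and $H^T$, uniformly in $m$. Therefore $|\nabla T(g)|_2\le C|g|_4^2$, and by \eqref{grad} the Lipschitz constants of $Z_n$ on $\mathcal C_K$ are bounded.

Extend $Z_n$ from $\mathcal C_K$ to $\mathbb R^m$ with the same Lipschitz constant. For large $K$ the medians of the extensions are bounded, as $Z_n$ is tight. Gaussian concentration then shows that $e^{Z_n}I_{\mathcal C_K}$ is uniformly integrable. Consequently
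\[
1-C/K-o(1)\le\PP(G\in\mathcal C_K)=e^{b_n}\E_\QQ[e^{Z_n}I_{\mathcal C_K}]\le e^{b_n}(e^{s^2/2}+o(1)).
\]
Letting $K\to\infty$, we conclude that $b_n\to-s^2/2$. For a standard normal variable $N$, the distance therefore tends to
\[
\E(1-e^{sN-s^2/2})_+=2\Phi(s/2)-1,
\]
as asserted.

\medskip\noindent\emph{Step 4: the case $\eps>\lambda^{-6}$.}
We must show that the distance tends to $1$. Let $J$ again be the set of integers in $[m/4,m/2]$.

If $m\le n/2$, then by \eqref{sigma}, for large $n$,
\[
\frac{\sigma^2}{\eps^2}=\frac nm\log\frac n{n-m}+O(1/m)\in[1+\lambda^{-12},2].
\]
Consider the proportion of $j\in J$ with $-\xi_j>\Xi_j(1)$, that is, with $U_j>\eps$. Apply \eqref{equiv} and Lemma \ref{tails} with $y=\eps/\sigma$, $r=1,2$ and $d=30$. By Chebyshev's inequality the proportion is $\bar\Phi(\eps/\sigma)+O_P(\lambda^{-15})$. For a standard normal vector it is $\bar\Phi(1)+O_P(m^{-1/2})$, since $\Xi_j(1)=1+O(1/m)$ on $J$. The two centers differ by at least $c\lambda^{-12}$, so the distance tends to $1$.

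If $m>n/2$, replace $\xi_{m,n}$ by a standard normal vector and solve for the $X_j$. For $j\in J$ this gives independent normal variables with standard deviations at least $c/n$, whose consecutive means differ by at most $C/n$. Considering disjoint neighbouring pairs, we see that they are in decreasing order with probability at most $e^{-cm}$. The roots are always in decreasing order, so again the distance tends to $1$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

N. Berestycki (2017). An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab. 22, no. 27.

M. Birke, H. Dette (2009). A note on random orthogonal polynomials on a compact interval. Proc. Amer. Math. Soc. 137. arXiv:0809.4936.

P. Bourgade, P. Lopatto, O. Zeitouni (2025). Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices. Geom. Funct. Anal. 35. arXiv:2312.13335.

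H. J. Brascamp, E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389.

F. C. Chang, J. H. B. Kemperman, W. J. Studden (1993). A normal limit theorem for moment sequences. Ann. Probab. 21, 1295--1309.

R. Chhaibi, T. Madaule, J. Najnudel (2018). On the maximum of the C$\beta$E field. Duke Math. J. 167, 2243--2345.

T. Claeys, B. Fahs, G. Lambert, C. Webb (2021). How much can the eigenvalues of a random Hermitian matrix fluctuate? Duke Math. J. 170, 2085--2235.

D. Dai, C. Lu (2025). On the eigenvalue rigidity of the Jacobi unitary ensemble. arXiv:2511.18967.

H. Dette, J. Nagel (2012). Distributions on unbounded moment spaces and random moment sequences. Ann. Probab. 40. arXiv:1007.3369.

H. Dette, W. J. Studden (1997). The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis. Wiley, New York.

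H. Dette, D. Tomecki (2017). Hankel determinants of random moment sequences. J. Theoret. Probab. 30. arXiv:1508.00617.

H. Dette, D. Tomecki, M. Venker (2018). Universality in random moment problems. Electron. J. Probab. 23. arXiv:1709.02266.

G. H. Hardy, J. E. Littlewood, G. P\'olya (1952). Inequalities, 2nd ed. Cambridge University Press.

R. Killip (2008). Gaussian fluctuations for $\beta$ ensembles. Int. Math. Res. Not. 2008. arXiv:math/0703140.

R. Killip, I. Nenciu (2004). Matrix models for circular ensembles. Int. Math. Res. Not. 2004, no. 50, 2665--2701.

R. Killip, M. Stoiciu (2009). Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. Duke Math. J. 146, 361--399.

E. Kritchevski, B. Valk\'o, B. Vir\'ag (2012). The scaling limit of the critical one-dimensional random Schr\"odinger operator. Comm. Math. Phys. 314, 775--806.

E. Paquette, O. Zeitouni (2025). The extremal landscape for the C$\beta$E ensemble. Forum Math. Sigma 13.

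M. Riesz (1928). Sur les fonctions conjugu\'ees. Math. Z. 27, 218--244.

B. Simon (2005). Orthogonal Polynomials on the Unit Circle, Part 2. Amer. Math. Soc., Providence, RI.

H. Spohn (2024). Hydrodynamic Scales of Integrable Many-Body Systems. World Scientific, Singapore.

\endgroup
\end{document}
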